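\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\FBED}[1]{FBED$^{#1}$}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\condind}[3]{(#1 \perp #2 \mid #3)}

\title{Markov Blanket Identification with Early Dropping:\\ A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forward-backward selection with early dropping is a fast stepwise method for feature selection.
Borboudakis and Tsamardinos showed that, given correct independence tests, it finds the Markov blanket of the target with two runs in distributions faithful to a Bayesian network, and with unlimited runs in distributions faithful to a directed maximal ancestral graph.
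In this paper, we derive both statements from one lemma about paths, whose proof takes three sentences.
The same lemma accounts for the forward phase, the backward phase, and the form and uniqueness of the Markov blanket.
The proof starts from the definitions, and needs neither a prior characterization of Markov blankets nor calculations with the graphoid axioms.
Furthermore, it applies to every directed mixed graph.
\end{abstract}

\section{Introduction}

Feature selection asks for a small set of variables that carries all the available information about a target.
In probabilistic terms, the object sought is a Markov blanket: a minimal set given which the target is independent of the other variables \citep{Pearl1988}.
A standard way to look for it is to add variables that depend on the target given the current selection, and afterwards to remove those that have become redundant \citep{Margaritis2000,Tsamardinos2003,Pena2007}.

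We consider the variant introduced by \citet{BT2017}, \textbf{Forward-Backward selection with Early Dropping} (\FBED{K}).
It saves tests by setting a candidate aside as soon as it is found independent of the target, and it returns to the discarded candidates in at most $K$ further runs.
The main theorem about it states that, under faithfulness and with correct tests, \FBED{1} returns the Markov blanket for Bayesian networks and \FBED{\infty} does so for directed maximal ancestral graphs.
Corresponding guarantees for a parallel version are given by \citet{Tsamardinos2017}.

The original proof has three separate ingredients.
First, it takes the uniqueness of the Markov blanket and its description by districts from the literature \citep{Richardson2003}, and translates that description into one by collider paths.
Second, it follows the forward phase along those paths.
Third, it analyzes the backward phase with the weak union axiom.

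In this work we replace all three by one observation: \emph{once the endpoints of all collider paths of length at most $k$ from the target are selected, the open paths of length at most $k+1$ from the target are exactly the collider paths}.
Section~\ref{sec:main} states the result, which gives (a) the guarantee for \FBED{1}, (b) the guarantee for \FBED{\infty}, and (c) the graphical description of the Markov blanket.
In Section~\ref{sec:compare} we compare the argument with earlier ones and say which ideas come from them.
The complete proof is in Appendix~\ref{app:proofs}.

\section{Notation and Preliminaries}

The target is denoted by $T$ and the finite set of predictors by $\bV$, with $T \notin \bV$.
Bold letters stand for sets, and $\bS \setminus X$ abbreviates $\bS \setminus \{X\}$.
We write $\condind{\bX}{\bY}{\bZ}$ if $\bX$ and $\bY$ are conditionally independent given $\bZ$; this holds trivially if $\bY$ is empty.
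A set $\bS \subseteq \bV$ is \textbf{sufficient} if $\condind{T}{\bV \setminus \bS}{\bS}$.
A \textbf{Markov blanket} of $T$ is a sufficient set with no sufficient proper subset.

\subsection{Stepwise Feature Selection with Early Dropping}

For $X \in \bV$ and $\bS \subseteq \bV$, we say that $X$ \textbf{fails at} $\bS$ if $\condind{T}{X}{\bS \setminus X}$, and that it \textbf{passes at} $\bS$ otherwise.
This covers both the test for inclusion, where $X \notin \bS$, and the test for removal, where $X \in \bS$.
As in the original theorem, all tests are answered correctly by an \textbf{independence oracle}.

The algorithm maintains a set $\bS$ of selected variables, which is initially empty.
A \textbf{run} sets $\bR \gets \bV \setminus \bS$ and repeats two steps until $\bR$ is empty:
\begin{enumerate}
\item Take the best-ranked variable out of $\bR$. Add it to $\bS$ if it passes at $\bS$, and drop it otherwise.
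\item Drop from $\bR$ all variables that fail at $\bS$.
\end{enumerate}
The ranking will play no role.
We only use that a run selects or drops every candidate, and that a dropped candidate has failed at some value taken by $\bS$ during that run.

For $0 \le K \le \infty$, the \textbf{forward phase} of \FBED{K} performs runs until $K+1$ of them are complete or one of them selects nothing.
The \textbf{backward phase} then repeatedly removes from $\bS$ one member that fails at the current $\bS$, until there is no such member.
Both phases terminate, as $\bV$ is finite.

\subsection{Bayesian Networks and Maximal Ancestral Graphs}

A \textbf{directed mixed graph} on $\bV \cup \{T\}$ has directed ($\rightarrow$) and bi-directed ($\leftrightarrow$) edges; we allow several edges between two vertices.
A \textbf{path} is a sequence of distinct vertices, together with an edge between each consecutive pair, and its \textbf{length} is its number of edges.
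An inner vertex of a path is a \textbf{collider} if both of its edges on the path have an arrowhead at it, and a \textbf{non-collider} otherwise.
A \textbf{collider path} is a path without non-colliders.
In particular, a single edge is a collider path.

A path whose endpoints are outside $\bZ$ is \textbf{open} given $\bZ$ if none of its non-colliders is in $\bZ$, and each of its colliders is in $\bZ$ or has a directed path to a member of $\bZ$.
Otherwise it is \textbf{blocked}.
A distribution is \textbf{faithful} to the graph if, for all disjoint sets $\bX,\bY,\bZ$,
\[
\condind{\bX}{\bY}{\bZ} \iff \text{every path between $\bX$ and $\bY$ is blocked given $\bZ$.}
\]
The condition on the right is m-separation, which is called d-separation in a directed acyclic graph.
The graph of a \textbf{Bayesian network} has no bi-directed edges and no directed cycles.
A \textbf{directed maximal ancestral graph} is a directed mixed graph that satisfies certain acyclicity and maximality conditions \citep{RS2002}, none of which will be needed.

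\section{Identifying Markov Blankets with \FBED{K}}
\label{sec:main}

We first state the result, then compare its proof with earlier ones, and finally note a consequence for networks with latent variables.

\subsection{Theoretical Properties}

\begin{definition}
For $0 \le k \le \infty$, let $\bC_k$ be the set of predictors joined to $T$ by a collider path of length at most $k$, and let $\bC = \bC_\infty$.
\end{definition}

Thus $\bC_0$ is empty and $\bC_1$ consists of the neighbors of $T$.
For example, in the graph $T \rightarrow W \leftrightarrow X \leftarrow Y \leftarrow Z$ we have $\bC_1 = \{W\}$, $\bC_2 = \{W,X\}$ and $\bC_3 = \bC = \{W,X,Y\}$.
We use the convention $\infty + 1 = \infty$.

\begin{theorem}\label{thm:main}
Let the distribution be faithful to a directed mixed graph.
Then $\bC$ is the unique Markov blanket of $T$, and \FBED{K} returns it whenever $\bC_{K+1} = \bC$.
\end{theorem}

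The guarantees of \citet{BT2017} are the cases $K=1$ and $K=\infty$.
For completeness we add their accompanying remark on $K=0$.

\begin{corollary}[Borboudakis and Tsamardinos]\label{cor:bt}
\leavevmode
\begin{enumerate}
\item[(a)] Under faithfulness to a Bayesian network, \FBED{1} returns the Markov blanket of $T$.
\item[(b)] Under faithfulness to a directed maximal ancestral graph, \FBED{\infty} returns the Markov blanket of $T$.
\item[(c)] In both cases, the output of \FBED{0} contains every neighbor of $T$.
\end{enumerate}
\end{corollary}

Both proofs are given in Appendix~\ref{app:proofs}.

\subsection{Comparison with Earlier Proofs}
\label{sec:compare}

The earlier arguments are elementary as well, and we reuse two of their ideas.
The simplification is that one statement, Lemma~\ref{lem:path}, now does the work of several separate arguments.

\begin{itemize}
\item \textbf{The original proof.}
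The idea that every run advances one step along each collider path is due to \citet{BT2017}, and the condition $\bC_{K+1} = \bC$ is implicit in their induction.
We keep this idea.
We do not need the imported description and uniqueness of the Markov blanket, the translation from districts to collider paths, the weak union argument, or a separate treatment of the two classes of graphs.
In addition, the original proof justifies keeping a member of the blanket by its dependence on $T$ given the rest of the blanket, while the backward test may condition on a larger set.
Our lemma applies directly to the set used in the test.

\item \textbf{Graphical descriptions of the blanket.}
It is well known that $\bC$ is the Markov blanket in an ancestral graph \citep{Richardson2003,Pellet2008}.
The direct proof closest to ours is that of \citet[Lemma~2]{Li2026}, who also allow feedback in the underlying causal model.
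They block a path at its first non-collider, which is the second idea we reuse, and then prove minimality by a further argument.
For Bayesian networks, \citet{Lee2026} use a similar blocking argument to analyze a backward phase.
In our proof minimality and uniqueness need no argument of their own: nothing can be added to a sufficient set, so the statement that keeps the forward phase from stopping too early also shows that every sufficient set contains $\bC$.

\item \textbf{Axiomatic proofs.}
\citet{Pena2007} prove the correctness of forward-backward selection from the composition property and the semi-graphoid axioms, which is a weaker assumption than faithfulness.
Their argument starts from a set to which nothing can be added, so it adapts to \FBED{\infty} and shows that the output is \emph{a} Markov blanket.
To obtain Corollary~\ref{cor:bt} in this way one still needs a proof of uniqueness, as well as a graphical argument for \FBED{1}, which may be stopped by its run limit.
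Lemma~\ref{lem:path} is such a graphical argument, and once it is available the axiomatic part can be omitted.
\end{itemize}

\subsection{Number of Runs with Latent Variables}

Theorem~\ref{thm:main} does not require the graph to be ancestral or maximal, so it can be applied directly to the latent projection of a Bayesian network.
This gives a bound that lies between parts (a) and (b) of Corollary~\ref{cor:bt}: \emph{one more run per latent variable is enough}.
The bound is a by-product, and the results above do not depend on it.

\begin{corollary}\label{cor:latent}
Suppose that $\bV \cup \{T\}$ and $h$ latent variables have a joint distribution that is faithful to a Bayesian network.
Then \FBED{h+1} returns the Markov blanket of $T$ in $\bV$.
\end{corollary}

The proof is given at the end of Appendix~\ref{app:proofs}.

\section{Conclusion}

We gave a self-contained proof that \FBED{1} and \FBED{\infty} identify the Markov blanket under faithfulness to a Bayesian network and to a directed maximal ancestral graph, respectively.
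It rests on one lemma with a length parameter.
For finite lengths, the lemma shows that the forward phase collects the blanket and that no sufficient set can omit any of its members.
For unrestricted length, it shows that the blanket is sufficient and that the backward phase removes exactly the other variables.

\appendix

\section{Proofs}
\label{app:proofs}

We begin with the lemma on which everything else rests.
Paths are read starting from $T$.

\begin{lemma}\label{lem:path}
Let $0 \le k \le \infty$, $\bC_k \subseteq \bS \subseteq \bV$ and $X \in \bV$.
A path from $T$ to $X$ of length at most $k+1$ is open given $\bS \setminus X$ if and only if it is a collider path.
\end{lemma}

\begin{proof}
An inner vertex that is preceded by no non-collider is the end of a collider path from $T$ of length at most $k$, so it lies in $\bC_k \setminus X \subseteq \bS \setminus X$.
On a collider path this applies to every inner vertex, so the path is open.
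On any other path it applies to the first non-collider, so the path is blocked.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By Lemma~\ref{lem:path} and faithfulness,
\begin{equation}\label{eq:step}
\text{if $\bC_k \subseteq \bS$, then every variable in $\bC_{k+1}$ passes at $\bS$.}
\end{equation}
Since $\bC_0 = \emptyset$, it follows by induction on $k$ that
\begin{equation}\label{eq:stop}
\text{if no variable outside $\bS$ passes at $\bS$, then $\bC \subseteq \bS$.}
\end{equation}

\noindent\textbf{Markov blanket.}
By the lemma with $k = \infty$ and $\bS = \bC$, every path from $T$ to $\bV \setminus \bC$ is blocked given $\bC$, so $\bC$ is sufficient.
By \eqref{eq:stop}, every sufficient set contains $\bC$.
Hence $\bC$ is the unique Markov blanket.

\medskip
\noindent\textbf{Forward phase.}
Here $\bS$ only grows.
By \eqref{eq:step}, a run that starts with $\bC_k \subseteq \bS$ drops no member of $\bC_{k+1}$, and so it ends with $\bC_{k+1} \subseteq \bS$.
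After $K+1$ runs we therefore have $\bC = \bC_{K+1} \subseteq \bS$.
If the phase ends instead with a run that selects nothing, then every variable outside $\bS$ has failed at $\bS$, and $\bC \subseteq \bS$ by \eqref{eq:stop}.

\medskip
\noindent\textbf{Backward phase.}
While $\bC \subseteq \bS$, the lemma with $k = \infty$ shows that the variables passing at $\bS$ are exactly those of $\bC$.
So each iteration removes a member of $\bS \setminus \bC$, and the phase stops exactly when $\bS = \bC$.
\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:bt}}
\begin{proof}
(a) The edge between two consecutive colliders is bi-directed, so $\bC_2 = \bC$ in a Bayesian network, and Theorem~\ref{thm:main} applies with $K = 1$.
(b) For $K = \infty$ the condition $\bC_{K+1} = \bC$ holds by definition.
(c) By \eqref{eq:step} with $k = 0$, a neighbor of $T$ passes at every set, so it is never dropped or removed.
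\end{proof}

This completes the proof of the main result.
For Corollary~\ref{cor:latent} only, we use a standard construction.
The \textbf{latent projection} of a directed acyclic graph is the directed mixed graph on its observed vertices that has an edge $X \rightarrow Y$ whenever the original graph has a path $X \rightarrow \cdots \rightarrow Y$, and an edge $X \leftrightarrow Y$ whenever it has a path $X \leftarrow \cdots \leftarrow L \rightarrow \cdots \rightarrow Y$, where in both cases all inner vertices are latent.
For disjoint sets of observed vertices, m-separation in the projection is equivalent to d-separation in the original graph \citep{Verma1990,Richardson2023}.

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:latent}}
\begin{proof}
The observed distribution is faithful to the projection, so by Theorem~\ref{thm:main} it is enough to show that $\bC_{h+2} = \bC$ in that graph.
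For a latent vertex $L$, let $\bN_L$ be the set of observed vertices reached from $L$ by a directed path whose inner vertices are latent.
Every bi-directed edge lies within one of these $h$ sets.
Conversely, any two members of $\bN_L$ are joined by a bi-directed edge, as one sees by following their two paths from the last common vertex.

Consider a shortest collider path from $T$ to some $X \in \bC$.
No two of its bi-directed edges lie within the same $\bN_L$: otherwise the segment from the start of the earlier edge to the end of the later one could be replaced by one bi-directed edge, giving a shorter collider path.
Thus it has at most $h$ bi-directed edges.
Only its first and last edges can be directed, so its length is at most $h+2$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Borboudakis and Tsamardinos(2017)]{BT2017}
G.~Borboudakis and I.~Tsamardinos.
Forward-backward selection with early dropping.
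arXiv:1705.10770, 2017.
Journal version: \emph{Journal of Machine Learning Research}, 20(8):1--39, 2019.
Our comparison refers to the 2017 version.

\bibitem[Lee et~al.(2026)]{Lee2026}
L.~K. Lee, R.~Krishnamoorthy, and N.~Piatkowski.
High-order Markov blanket discovery via a $k$-order relaxation of the faithfulness assumption.
arXiv:2607.26357, 2026.

\bibitem[Li et~al.(2026)]{Li2026}
Z.~Li, F.~Xie, H.~Zhang, M.~Chen, X.~Guo, H.~Zhang, and S.~Zhou.
Local constraint-based causal discovery in the presence of cycles and latent variables.
arXiv:2612.36205, 2026.

\bibitem[Margaritis and Thrun(2000)]{Margaritis2000}
D.~Margaritis and S.~Thrun.
Bayesian network induction via local neighborhoods.
In \emph{Advances in Neural Information Processing Systems 12}, 2000.

\bibitem[Pearl(1988)]{Pearl1988}
J.~Pearl.
\emph{Probabilistic Reasoning in Intelligent Systems}.
Morgan Kaufmann, 1988.

\bibitem[Pellet and Elisseeff(2008)]{Pellet2008}
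J.-P. Pellet and A.~Elisseeff.
Finding latent causes in causal networks: an efficient approach based on Markov blankets.
In \emph{Advances in Neural Information Processing Systems 21}, 2008.

\bibitem[Pe\~na et~al.(2007)]{Pena2007}
J.~M. Pe\~na, R.~Nilsson, J.~Bj\"orkegren, and J.~Tegn\'er.
Towards scalable and data efficient learning of Markov boundaries.
\emph{International Journal of Approximate Reasoning}, 45(2):211--232, 2007.

\bibitem[Richardson(2003)]{Richardson2003}
T.~Richardson.
Markov properties for acyclic directed mixed graphs.
\emph{Scandinavian Journal of Statistics}, 30(1):145--157, 2003.

\bibitem[Richardson and Spirtes(2002)]{RS2002}
T.~Richardson and P.~Spirtes.
Ancestral graph Markov models.
\emph{Annals of Statistics}, 30(4):962--1030, 2002.

\bibitem[Richardson et~al.(2023)]{Richardson2023}
T.~S. Richardson, R.~J. Evans, J.~M. Robins, and I.~Shpitser.
Nested Markov properties for acyclic directed mixed graphs.
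\emph{Annals of Statistics}, 51(1):334--361, 2023. arXiv:1701.06686.

\bibitem[Tsamardinos et~al.(2003)]{Tsamardinos2003}
I.~Tsamardinos, C.~F. Aliferis, and A.~Statnikov.
Algorithms for large scale Markov blanket discovery.
In \emph{Proceedings of the 16th International FLAIRS Conference}, 2003.

\bibitem[Tsamardinos et~al.(2017)]{Tsamardinos2017}
I.~Tsamardinos, G.~Borboudakis, P.~Katsogridakis, P.~Pratikakis, and V.~Christophides.
Massively-parallel feature selection for Big Data.
arXiv:1708.07178, 2017.

\bibitem[Verma and Pearl(1990)]{Verma1990}
T.~Verma and J.~Pearl.
Equivalence and synthesis of causal models.
In \emph{Proceedings of the 6th Conference on Uncertainty in Artificial Intelligence}, 1990.

\end{thebibliography}

\end{document}
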